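\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xv}{\mathcal{X}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\vd}{\mathsf{D}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Singular values and singular vectors of nonuniform Fourier matrices in the sub-Rayleigh regime}
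\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu,\nu$ be finite compactly supported measures on the line, and let $L$ be the product of the diameters of their supports. We prove that for $L\le cm$ the $m$-th singular value of the Fourier transform from $L^2(\mu)$ to $L^2(\nu)$ equals $\rho_{m-1}(\mu)\rho_{m-1}(\nu)/(m-1)!$ up to a factor $\exp O(L^2/m)$, where $\rho_n$ is the norm of the $n$-th monic orthogonal polynomial. All constants are absolute, and both the range and the error are optimal up to their values. For $L+L^2\le cm$, the $m$-th singular vectors are modulated orthonormal polynomials up to an error $O((L+L^2)/m)$. In particular, every singular value of a tall Vandermonde matrix whose nodes form one sub-Rayleigh cluster, of arbitrary size and inner structure, is determined up to an absolute constant, with a relative error that tends to zero as the index grows.
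\end{abstract}

\maketitle

\section{Introduction}

Given distinct real nodes $\xv=\{x_1,\dots,x_\ell\}$ and $N\ge\ell-1$, let
\[
\VV_N(\xv):=\bigl[e^{ikx_j}\bigr]_{0\le k\le N}^{1\le j\le \ell},
\]
and let $\sigma_1\ge\dots\ge\sigma_\ell$ be its singular values. In super-resolution, $\sigma_\ell$ governs the stable recovery of point sources on $\xv$ from $N+1$ Fourier coefficients \cite{BDGY1,DN,LL}. The other singular values tell how many components of the source rise above a given noise level, and the singular vectors tell which components these are.

The difficult case is that of a sub-Rayleigh cluster, $N\diam\xv\le2\pi$. Two situations are classical.
\begin{enumerate}
\item If the nodes are equispaced, then $\VV_N$ commutes, in a suitable sense, with a tridiagonal matrix, and Slepian's theory \cite{Sl78} describes the singular value decomposition.
\item If the number of nodes and the shape of the cluster are fixed and the cluster shrinks to a point, the leading terms follow by Taylor expansion \cite{Lee,BU}.
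\end{enumerate}
Outside these situations only bounds are available. For nodes at mutual distances at least $\Delta$ and $N\ge C\ell^9$, Batenkov and Goldman \cite{BG} used Tur\'an's inequality to prove
\begin{equation}\label{eq:BG}
\sigma_m(\VV_N(\xv))\ge c\sqrt N\Bigl(\frac{N\Delta}{32\pi e}\Bigr)^{m-1},\qquad m=1,\dots,\ell,
\end{equation}
and they pointed to the gap, exponential in the index, between such lower bounds and the known upper bounds. This gap cannot be closed in terms of $\Delta$ and the diameter, since these two numbers do not determine the singular values even up to exponential factors.

In this paper we find the quantity that does determine them. The rows and the columns turn out to play the same role, so we treat the kernel $e^{itx}$ between two arbitrary measures $\mu$ and $\nu$. Let $L$ be the product of the diameters of their supports, and let $\rho_n(\mu)$ be the least $L^2(\mu)$ norm of a monic polynomial of degree $n$. Our main result (Theorem~\ref{thm:main}) is
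\begin{equation}\label{eq:law}
\sigma_m=\frac{\rho_{m-1}(\mu)\,\rho_{m-1}(\nu)}{(m-1)!}\;\exp O\Bigl(\frac{L^2}{m}\Bigr)
\qquad\text{whenever } L\le cm,
\end{equation}
with absolute constants. No separation, regularity or sampling density is assumed. The nodes may be clustered on many scales, the rows may be chosen arbitrarily, and the measures may be singular. The formula is asymptotically exact as long as $L=o(\sqrt m)$, which allows a cluster to cover a growing number of Rayleigh lengths. Neither the range nor the error in \eqref{eq:law} can be improved, apart from the constants (Proposition~\ref{prop:sharp}).

For the matrix $\VV_N$ of a short cluster, and for the generalized prolate matrix of any node set, we obtain a version of \eqref{eq:law} that holds for every index (Theorem~\ref{thm:vand}). It gives the best possible form of \eqref{eq:BG}, up to an absolute factor, for each $m$ (Corollary~\ref{cor:worst}). When $L+L^2\le cm$ we also identify the singular vectors (Theorem~\ref{thm:vectors}), whose description was raised as a problem in \cite[Section 1.4]{BDGY2}.

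The proof compares the sum of the squared $m\times m$ minors with that of the squared $(m-1)\times(m-1)$ minors. Each minor is a product of two Vandermonde determinants and a correction factor. We control the change in this factor when one row and one column are added, by combining a Tur\'an-type growth estimate with a saddle point argument. A monotone coupling of orthogonal polynomial ensembles then transfers this estimate to the two sums.

\section{Main results}

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line, and the constants in $O(\cdot)$ and $\asymp$ are absolute as well. A \emph{measure} is a finite positive Borel measure on $\RR$ with compact support. A finite set is identified with its counting measure.

\begin{definition}[Fourier operator]
For two measures $\mu,\nu$, let
\[
\FF:L^2(\mu)\to L^2(\nu),\qquad (\FF f)(t)=\int e^{itx}f(x)\,d\mu(x),
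\]
and put $L:=\diam(\supp\mu)\cdot\diam(\supp\nu)$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $\FF$, and $u_m,v_m$ for orthonormal singular vectors, so that $\FF v_m=\sigma_mu_m$.
\end{definition}

Thus $\VV_N(\xv)$ is the case $\mu=\xv$, $\nu=\{0,\dots,N\}$.

\begin{definition}[Orthogonal polynomials]
If $\supp\mu$ has at least $n$ points, $\pi_n^\mu$ denotes the monic polynomial of degree $n$ with the least norm in $L^2(\mu)$, and $\rho_n(\mu)$ denotes this norm. For $n\ge1$, $\beta_n(\mu)$ is the arithmetic mean of the zeros of $\pi_n^\mu$. We set
\[
\hs_m:=\frac{\rho_{m-1}(\mu)\,\rho_{m-1}(\nu)}{(m-1)!},
\]
with $\hs_m=0$ if one of the supports has fewer than $m$ points.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. If $m\ge1$, both supports have at least $m$ points, and $L\le cm$, then
\[
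e^{-CL^2/m}\,\hs_m\le\sigma_m\le e^{CL^2/m}\,\hs_m .
\]
\end{theorem}

\begin{theorem}\label{thm:vectors}
There are absolute constants $c,C>0$ with the following property. If $m\ge1$, both supports have at least $m$ points, and $L+L^2\le cm$, then for some $\omega,\omega'$ of modulus one
\[
\Bigl\|u_m-\omega\,e^{i\beta_m(\mu)t}\,\frac{\pi^\nu_{m-1}(t)}{\rho_{m-1}(\nu)}\Bigr\|_{L^2(\nu)}
+\Bigl\|v_m-\omega'e^{-i\beta_m(\nu)x}\,\frac{\pi^\mu_{m-1}(x)}{\rho_{m-1}(\mu)}\Bigr\|_{L^2(\mu)}
\le C\,\frac{L+L^2}{m}.
\]
\end{theorem}

When the rows are consecutive, their contribution is explicit. The norms of the discrete Chebyshev polynomials \cite[Section 2.8]{Sz} are given, for $M>n$, by
\begin{equation}\label{eq:gram}
\gamma_n(M)^2:=\rho_n(\{0,\dots,M-1\})^2=\frac{M^{2n+1}}{(2n+1)\binom{2n}{n}^2}\prod_{j=1}^n\Bigl(1-\frac{j^2}{M^2}\Bigr).
\end{equation}
In this case the condition $L\le cm$ can be dropped.

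\begin{definition}[Generalized prolate matrix \cite{BDGY1,BG}]
For a finite set $\xv\subset\RR$, let $\GG(\xv)$ be the matrix with entries $\frac12\int_{-1}^1e^{it(x_j-x_k)}\,dt$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues.
\end{definition}

\begin{theorem}\label{thm:vand}
Let $\xv\subset\RR$ have $\ell$ points and diameter $d$. Let $1\le m\le\ell$ and $n=m-1$.
\begin{enumerate}
\item If $N\ge\ell-1$ and $d\le c$, where $c$ is the constant of Theorem~\ref{thm:main}, then with $L=Nd$
\[
\sigma_m(\VV_N(\xv))=\frac{\gamma_n(N+1)\,\rho_n(\xv)}{n!}\,\exp O\Bigl(\frac{L^2}{m+L}\Bigr).
\]
\item For every $d$,
\[
\lambda_m(\GG(\xv))=\frac{4^n\,n!^2}{(2n+1)\,(2n)!^2}\;\rho_n(\xv)^2\,\exp O\Bigl(\frac{d^2}{m+d}\Bigr).
\]
\end{enumerate}
\end{theorem}

In the regime $Nd\le2\pi$ of \cite{BG}, the last factor in part (1) is $\exp O(1/m)$. The worst case under a separation constraint can now be read off.

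\begin{corollary}\label{cor:worst}
Let $\xv$ consist of $\ell$ nodes at mutual distances at least $\Delta$, and let $1\le m\le\ell$.
\begin{enumerate}
\item Let $\mathcal K\subset\ZZ$ be any set of $M\ge m$ rows such that $L=\diam\mathcal K\cdot\diam\xv\le cm$. Then
\[
\sigma_m\bigl([e^{ikx}]_{k\in\mathcal K,\,x\in\xv}\bigr)\ge e^{-CL^2/m}\;\frac{\gamma_{m-1}(M)\,\gamma_{m-1}(\ell)}{(m-1)!}\,\Delta^{m-1}.
\]
\item If $N\ge C\ell^{3/2}$ and $N\diam\xv\le2\pi$, then
\[
\sigma_m(\VV_N(\xv))\ge c\,\sqrt N\;m^{1/4}\binom{\ell+m-1}{2m-1}^{1/2}\Bigl(\frac{N\Delta}{8}\Bigr)^{m-1}.
\]
\end{enumerate}
If the nodes are equispaced with step $\Delta$ and the rows are consecutive, both inequalities can be reversed, with $e^{CL^2/m}$ in place of $e^{-CL^2/m}$ in (1) and with another absolute constant in (2).
\end{corollary}

\begin{remark}\label{rem:multi}
Under the separation hypotheses of \cite[Theorem 2.2]{BDGY2}, the singular values of a matrix with several clusters are, up to a constant factor, those of the individual clusters merged into one list. Theorem~\ref{thm:vand} supplies the entries of that list.
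\end{remark}

\section{Prior art}

For equispaced nodes and for intervals, the small singular values were computed by Slepian \cite{Sl65,Sl78}. Widom \cite{Wi} studied the eigenvalue asymptotics when one measure is Lebesgue measure on an interval and the other is a fixed weight. Exponential rates for contiguous submatrices of the discrete Fourier matrix were investigated by Barnett \cite{Ba} and by Shah and Urschel \cite{SU}, the latter by logarithmic potential theory.

Orthogonal polynomials have appeared in this context in two limits. If the nodes are fixed and then scaled by a factor tending to zero, the leading terms of the eigenvalues and eigenvectors are given by the Gram--Schmidt process applied to the monomials; see Lee \cite{Lee} and, for general kernels, Barthelm\'e and Usevich \cite{BU}. The expression $\hs_m$ is the one suggested by this \emph{flat limit}. These expansions are not uniform in the number of nodes, the index or the geometry. In the opposite limit, with a fixed measure and $m\to\infty$, Filonov and Pushnitski \cite[Lemma 3.1]{FP}, following Parfenov \cite{Pa}, related the singular numbers of embeddings of the Fock space to the norms of orthogonal polynomials, up to a factor $e^{o(m)}$. For the Fourier kernel, Theorem~\ref{thm:main} covers both limits with one relative error bound.

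For general clusters, \cite[Theorem 2.3]{BDGY2} gives $\sigma_m\approx\sqrt N(Nd)^{m-1}$, up to factors depending on $\ell$ and on $d/\Delta$, when $Nd$ is small enough in terms of these quantities. The bound \eqref{eq:BG} made the lower factor single-exponential. For the smallest singular value there are also the bounds of Demanet and Nguyen \cite{DN}, Li and Liao \cite{LL}, Kunis and Nagel \cite{KN}, the multiscale bounds of Li \cite{Li}, and the recent result of Chen, Lin and Zhang \cite{CLZ}. These lose a factor exponential in the cluster size. Several of them treat many clusters under weaker separation conditions than Remark~\ref{rem:multi}, and we do not improve on those conditions.

The correction factor in the minors is the Harish-Chandra--Itzykson--Zuber integral. Its non-vanishing on a polydisc of the size we need is the hypothesis that arose in the work of Goulden, Guay-Paquet and Novak \cite{GGN}, and a proof is given in Novak's preprint \cite{No}. We do not claim this non-vanishing as new. What we need in addition is a comparison between the integrals of two consecutive sizes, and we give a direct argument that yields both. The coupling theorem is due to Lyons \cite{Ly}. Ratios of consecutive elementary symmetric functions of the squared singular values are a familiar tool in volume sampling \cite{DRVW}.

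\section{Examples and sharpness}

Let $\xv$ be equispaced with step $\Delta$, and let $m=\ell=n+1$. Then $\rho_n(\xv)^2=\Delta^{2n}n!^2/\binom{2n}{n}$, and Theorem~\ref{thm:vand} gives
\[
\lambda_{\min}(\GG(\xv))=\frac{4^n\Delta^{2n}}{(2n+1)\binom{2n}{n}^3}\,\exp O(n\Delta^2).
\]
This is Slepian's formula, with an error term that is uniform in $n$. The band $\{0,\dots,N\}$ has half-width $N/2$, so Slepian's base $\Delta/4$ becomes $N\Delta/8$ in Corollary~\ref{cor:worst}.

If $\mu$ and $\nu$ are any two fixed measures with infinite supports, for instance Cantor measures, then $\sigma_m=\hs_m\,(1+O(L^2/m))$ as $m\to\infty$. This holds even when $\rho_n^{1/n}$ has no limit.

The next statement shows that Theorem~\ref{thm:main} has the right form. Here $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$, so that $2j_{(m-1)/2}=m+O(m^{1/3})$.

\begin{proposition}\label{prop:sharp}
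Let $m$ be even and $0<L\le2j_{(m-1)/2}$. Consider all pairs of measures with $m$ atoms each and with product of diameters $L$. Then
\[
\inf\frac{\sigma_m}{\hs_m}\le\exp\Bigl(-\frac{L^2}{8(m+1)}\Bigr),
\]
and the infimum is zero if $L=2j_{(m-1)/2}$.
\end{proposition}

\section{Discussion}

Formula \eqref{eq:law} separates the two sides of the problem: the sources enter only through $\rho_{m-1}(\mu)$, and the measurements only through $\rho_{m-1}(\nu)$. Within its range, and up to its error, choosing frequencies so as to maximize $\sigma_m$ is therefore a problem about polynomials that does not involve the sources.

Our constants are effective, but we have not computed them, and the proof gives a small value of $c$. Proposition~\ref{prop:sharp} shows that $c\le1$, and it would be interesting to know whether every $c<1$ is admissible. It is also natural to ask for a local version of \eqref{eq:law} for long spike trains, in which $L$ measures the size of one cluster and not that of the whole node set, and for an analogue in several variables.

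\section{Proofs}

\subsection{Preliminaries on exponential sums}\label{sub:prelim}

For $Z\in\CC^m$ put $\|Z\|=\max_k|z_k|$ and $\vd(Z)=\prod_{j<k}(z_k-z_j)$, and let $Z'$ be $Z$ with its last entry deleted. Define $I_0=1$ and
\begin{equation}\label{eq:I}
I_m(\Lambda,Z):=\Bigl(\prod_{k=0}^{m-1}k!\Bigr)\frac{\det[e^{\lambda_jz_k}]_{j,k=1}^m}{\vd(\Lambda)\vd(Z)} .
\end{equation}
This function is entire, and symmetric in the entries of $\Lambda$ and in those of $Z$. Expanding the exponentials and applying the Cauchy--Binet formula, we get, as $s\to0$,
\begin{equation}\label{eq:taylor}
I_m(s\Lambda,Z)=I_m(\Lambda,sZ)=1+\frac sm\Bigl(\sum_j\lambda_j\Bigr)\Bigl(\sum_kz_k\Bigr)+\text{(terms of order $s^2$ and higher)}.
\end{equation}
For real $X$ and $T$, the modulus $|I_m(iX,T)|$ does not change when $X$ or $T$ is translated.

\begin{proposition}\label{prop:core}
There is an absolute constant $\kappa>0$ such that for all $m\ge1$ and all $\Lambda,Z\in\CC^m$ with $\|\Lambda\|\,\|Z\|\le\kappa m$,
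\[
e^{-m^2}\le|I_m(\Lambda,Z)|\le e^{m^2},\qquad
e^{-m}\le\Bigl|\frac{I_{m-1}(\Lambda',Z')}{I_m(\Lambda,Z)}\Bigr|\le e^{m}.
\]
\end{proposition}

We regard $I_m$ as a function of its last variable. Let $n=m-1$, fix $\Lambda\in\CC^{n+1}$ and $Z'=(z_1,\dots,z_n)$, and put
\[
g(t)=I_{n+1}\bigl(\Lambda,(Z',t)\bigr),\qquad P(t)=g(t)\prod_{k=1}^n(t-z_k),\qquad p(\xi)=\prod_{j=1}^{n+1}(\xi-\lambda_j).
\]
If the $\lambda_j$ are distinct, expansion of \eqref{eq:I} along the last column shows that $P$ is the exponential sum
\begin{equation}\label{eq:P}
P(t)=n!\sum_{j=1}^{n+1}\frac{I_n(\Lambda\setminus\lambda_j,Z')}{p'(\lambda_j)}\,e^{\lambda_jt}.
\end{equation}
Hence its Laplace transform is $\phi=n!\,r/p$, where $r$ is a polynomial of degree at most $n$ with
\begin{equation}\label{eq:r}
r(\lambda_{n+1})=I_n(\Lambda',Z').
\end{equation}
For $|\xi|>\|\Lambda\|$ and $\varrho>\|\Lambda\|$ we have
\begin{equation}\label{eq:laplace}
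\phi(\xi)=\frac n\xi\int_0^\infty e^{-ns}P\Bigl(\frac{ns}{\xi}\Bigr)ds,\qquad
P(t)=\frac1{2\pi i}\oint_{|\xi|=\varrho}e^{t\xi}\phi(\xi)\,d\xi .
\end{equation}
The coefficients of $r$ are polynomials in $\Lambda$ and $P(0),\dots,P^{(n)}(0)$. So \eqref{eq:r} and \eqref{eq:laplace} extend by continuity to all $\Lambda$.

We need a growth estimate of Tur\'an's type, essentially in the form given by Tijdeman \cite{Ti}:
\begin{equation}\label{eq:turan}
|P(t)|\le(n+1)\,|t|^n\,e^{\|\Lambda\|(1+|t|)}\max_{|\tau|\le1}|P(\tau)|,\qquad |t|\ge1.
\end{equation}
To see it, let $p_k(\xi)=\prod_{j\le k}(\xi-\lambda_j)$. Newton's interpolation formula gives
\[
P(t)=\sum_{k=0}^n\bigl(p_k(\tfrac{d}{dt})P\bigr)(0)\cdot[\lambda_1,\dots,\lambda_{k+1}]_\xi\,e^{t\xi}.
\]
By Cauchy's estimates, the first factor in the $k$-th term has modulus at most $k!\,e^{\|\Lambda\|}\max_{|\tau|\le1}|P|$. By the Hermite--Genocchi formula, the divided difference has modulus at most $|t|^ke^{\|\Lambda\||t|}/k!$. This proves \eqref{eq:turan}.

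Both integrals in \eqref{eq:laplace} will be evaluated with the following form of the saddle point method.

\begin{lemma}\label{lem:saddle}
Let $f_0(u)$ be either $1+u-e^u$ or $e^{iu}-1-iu$. There are absolute constants $\eta_0>0$ and $n_1$ such that the following holds for $n\ge n_1$. If $\chi$ is holomorphic on $|u|\le1$ with $|\chi|\le\eta\le\eta_0$, and $|R|\le e^{-n/400}$, then
\[
\int_{-1/10}^{1/10}e^{n(f_0(u)+\chi(u))}\,du+R=\sqrt{\frac{2\pi}{n}}\;e^{n\Theta},\qquad|\Theta|\le2\eta+\frac1n,
\]
where $\Theta$ depends continuously on $\chi$ and $R$.
\end{lemma}

\begin{proof}
We have $f_0(0)=f_0'(0)=0$, $f_0''(0)=-1$, and $|f_0'''|\le3$ on the unit disc. On $|u|\le\frac12$ the first three derivatives of $\chi$ are $O(\eta)$, and $|\chi'|\le2\eta$. Put $f=f_0+\chi$. Since $|f_0'(u)+u|\le0.15|u|$ for $|u|\le\frac1{10}$, Rouch\'e's theorem gives a unique zero $u_*$ of $f'$ in that disc. It depends continuously on $\chi$, and $|u_*|\le3\eta$, $|f(u_*)|\le2\eta$.

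Translate the segment of integration by $u_*$. Since $\re f_0(\pm\frac1{10})\le-0.0045$, the two connecting segments contribute $O(e^{-n/400})$. On the translated segment,
\[
f(u_*+v)=f(u_*)-\tfrac12v^2(1+\omega(v)),\qquad|\omega(v)|\le C\eta+\tfrac43|v|\le\tfrac12 .
\]
Substitute $v=y/\sqrt n$ and use $|e^{-y^2\omega/2}-1|\le\frac12y^2|\omega|e^{y^2/4}$. The left side in the lemma becomes $\sqrt{2\pi/n}\,e^{nf(u_*)}(1+\theta)$, with
\[
\theta=O\bigl(\eta+n^{-1/2}+\sqrt n\,e^{2\eta n-n/400}\bigr).
\]
So $|\theta|\le\frac12$ for suitable $\eta_0$ and $n_1$, and we take $\Theta=f(u_*)+\frac1n\log(1+\theta)$ with the principal logarithm.
\end{proof}

The next lemma says that a bound for $\log g$ on the unit disc improves itself. The first integral in \eqref{eq:laplace} is dominated by small values of $t$, where the Schwarz lemma gives a gain, and the second integral carries this gain back to the unit circle.

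\begin{lemma}\label{lem:improve}
There are absolute constants $\delta,\eps\in(0,\frac14]$ and $n_0\ge1$ with the following property. Let $n\ge n_0$, $\|\Lambda\|\le\eps n$ and $\|Z'\|\le\eps$. Suppose that
\begin{equation}\label{eq:H}
g(0)\ne0,\qquad g(t)=g(0)\,e^{nU(t)},\qquad U(0)=0,\qquad |U(t)|\le\delta\quad\text{for }|t|\le1,
\end{equation}
with $U$ holomorphic. Then $|U(t)|\le\delta/2$ for $|t|\le1$, and $e^{-n/2}\le|r(\lambda_{n+1})/g(0)|\le e^{n/2}$.
\end{lemma}

\begin{proof}
Dividing $g$, $P$ and $r$ by $g(0)$, we may assume that $g(0)=1$. We shall choose an absolute constant $A\ge20$, then a small $\delta$, then $\eps=\delta/A^2$, and finally a large $n_0\ge A/\delta$. Put
\[
\eta:=\frac\delta A+A\eps+\frac1n\le\frac{3\delta}{A}.
\]
The constants $C$ in this proof do not depend on $A$, $\delta$ or $\eps$. By \eqref{eq:H} and \eqref{eq:turan},
\begin{equation}\label{eq:Pbounds}
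|P(t)|\le(|t|+\eps)^ne^{\delta n}\quad(|t|\le1),\qquad|P(t)|\le(5|t|)^ne^{n|t|}\quad(|t|\ge1).
\end{equation}

\emph{Step 1: from $g$ to $r$.} Let $|\xi|=An$. By \eqref{eq:laplace},
\[
\phi(\xi)=\Bigl(\frac n\xi\Bigr)^{n+1}e^{-n}\int_0^\infty e^{n(1-s)}\Bigl(\frac\xi n\Bigr)^nP\Bigl(\frac{ns}{\xi}\Bigr)ds .
\]
On the part $|\log s|\le\frac1{10}$ substitute $s=e^u$. We obtain the integral of Lemma~\ref{lem:saddle} with $f_0=1+u-e^u$ and
\[
\chi(u)=U(t)+\frac1n\sum_{k=1}^n\log\Bigl(1-\frac{z_k}{t}\Bigr)+\frac un,\qquad t=\frac{ne^u}{\xi}.
\]
For complex $|u|\le1$ we have $1/(eA)\le|t|\le e/A$. The Schwarz lemma gives $|U(t)|\le\delta|t|$, so $|\chi|\le C\eta$.

Let $R$ be the rest of the integral. There $se^{1-s}\le e^{-0.0048}$. By \eqref{eq:Pbounds}, for $s\le A$ the integrand has modulus at most $\bigl(e^{1-s+\delta}(s+A\eps)\bigr)^n\le e^{-n/300}$, if $\delta$ is small. For $s\ge A$ it has modulus at most $(5s\,e^{1-s+s/A})^n\le e^{-ns/2}$. Hence $|R|\le e^{-n/400}$ for $n\ge n_0$.

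Lemma~\ref{lem:saddle} and Stirling's formula now give
\[
r(\xi)=\frac{p(\xi)\phi(\xi)}{n!}=\frac{\sqrt{2\pi n}\,n^ne^{-n}}{n!}\,e^{n\Theta(\xi)}\prod_{j=1}^{n+1}\Bigl(1-\frac{\lambda_j}{\xi}\Bigr)=e^{nH(\xi)},
\]
where $H$ is continuous on the circle $|\xi|=An$ and $|H|\le C\eta$. So $r$ has winding number zero on this circle, and therefore has no zeros inside it. Thus $H$ extends holomorphically to the disc, and by the maximum principle
\begin{equation}\label{eq:Hbound}
r=e^{nH},\qquad|H(\xi)|\le C\eta\quad\text{for }|\xi|\le An .
\end{equation}
For small $\delta$ this gives the assertion about $r(\lambda_{n+1})$.

\emph{Step 2: from $r$ to $g$.} Let $|t|=1$. Substituting $\xi=ne^{iu}/t$ in the second formula of \eqref{eq:laplace}, we get
\[
P(t)=\frac{n!\,e^n\,t^n}{2\pi n^n}\int_{-\pi}^{\pi}e^{n(e^{iu}-1-iu+\chi(u))}\,du,\qquad
\chi(u)=H(\xi)-\frac1n\sum_{j=1}^{n+1}\log\Bigl(1-\frac{\lambda_j}{\xi}\Bigr).
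\]
For real $u$, and for complex $|u|\le1$, we have $n/e\le|\xi|\le en$. So $|\chi|\le C\eta$ by \eqref{eq:Hbound}. The part $|u|\ge\frac1{10}$ of the integral has modulus at most $2\pi e^{n(C\eta-0.0049)}\le e^{-n/400}$. Apply Lemma~\ref{lem:saddle} and Stirling's formula, and divide by $t^n\prod_k(1-z_k/t)$. This gives $g=e^{n\widetilde U}$ on $|t|=1$, where $\widetilde U$ is continuous and $|\widetilde U|\le C_1\eta$, with $C_1$ independent of $A,\delta,\eps$.

The difference $U-\widetilde U$ is continuous with values in $\frac{2\pi i}{n}\ZZ$, hence constant. Since $U$ has mean zero on the circle, $|U|\le2C_1\eta\le6C_1\delta/A$ on the circle, and thus on the disc. It remains to choose $A=\max(20,12C_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $n=m-1\ge n_0$. Call $s\in[0,1]$ \emph{good} if \eqref{eq:H} holds for all $\|\Lambda\|\le s\eps n$ and $\|Z'\|\le\eps$. The good values form an interval, which contains $0$ because $g\equiv1$ when $\Lambda=0$.

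Suppose that $s$ is good, $\|\Lambda\|\le s\eps n$ and $\|Z\|\le\eps$. By \eqref{eq:H} and symmetry, replacing one entry of $Z$ by zero changes $\log|I_m(\Lambda,Z)|$ by at most $\delta n$. Since $I_m(\Lambda,0)=1$,
\begin{equation}\label{eq:total}
\bigl|\log|I_m(\Lambda,Z)|\bigr|\le\delta nm .
\end{equation}
Together with \eqref{eq:H}, this bounds $|g|$ from below on the unit disc, uniformly over all good $s$. Therefore a limit of good values is good. Moreover, if $s<1$ is good, then $|U|\le\delta/2$ by Lemma~\ref{lem:improve}, and by compactness all slightly larger values are good. Hence $s=1$ is good.

Now let $\|\Lambda\|\le\eps n$ and $\|Z\|\le\eps$. The first assertion follows from \eqref{eq:total}. The second follows from Lemma~\ref{lem:improve}, because $I_m(\Lambda,Z)=g(0)e^{nU(z_m)}$ and $I_{m-1}(\Lambda',Z')=r(\lambda_m)$. By the scaling identity in \eqref{eq:taylor}, both assertions hold whenever $\|\Lambda\|\|Z\|\le\eps^2m/2$.

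Finally, for the finitely many $m\le n_0$, scaling and continuity show that $|I_m|$ and $|I_{m-1}|$ lie in $[e^{-1/2},e^{1/2}]$ when $\kappa$ is small enough.
\end{proof}

\begin{corollary}\label{cor:second}
Let $m\ge1$.
\begin{enumerate}
\item If $X,T\in\RR^m$ and $\diam X\cdot\diam T\le L\le2\kappa m$, then
\[
\Bigl|\log\Bigl|\frac{I_m(iX,T)}{I_{m-1}(iX',T')}\Bigr|\Bigr|\le\frac{L^2}{4\kappa^2m}.
\]
\item If $\Lambda,Z\in\CC^m$ and $\|\Lambda\|\|Z\|\le\kappa m/2$, then, for the branch of the logarithm that vanishes at $\Lambda=0$,
\[
\Bigl|\log I_m(\Lambda,Z)-\frac1m\Bigl(\sum_j\lambda_j\Bigr)\Bigl(\sum_kz_k\Bigr)\Bigr|\le\frac{4}{\kappa^2}\,\|\Lambda\|^2\|Z\|^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $f$ is holomorphic on $|s|\le S$ with $S\ge2$, $f(0)=0$ and $\re f\le M$. By Carath\'eodory's inequality its $j$-th Taylor coefficient has modulus at most $2M/S^j$, so that $|f(1)-f'(0)|\le4M/S^2$.

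For (1), translate $X$ and $T$ so that $\|X\|\|T\|\le L/4$. Take $f(s)=\log\bigl(I_m(isX,T)/I_{m-1}(isX',T')\bigr)$, with $S=4\kappa m/L$ and $M=m$. By \eqref{eq:taylor}, $f'(0)$ is purely imaginary. For (2), take $f(s)=\log I_m(s\Lambda,Z)$, with $S=\kappa m/(\|\Lambda\|\|Z\|)$ and $M=m^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The case $L=0$ is trivial, so let $L>0$. We may assume that the supports are finite. Indeed, cut the line into short intervals and move the mass of each interval to one point of the support inside it. This does not increase $L$. As the mesh tends to zero, the norms $\rho_{m-1}$ converge, because the moments do. The singular values converge too, because the new operator has the same nonzero singular values as an operator from $L^2(\mu)$ to $L^2(\nu)$ whose kernel is uniformly close to $e^{itx}$.

\emph{Step 1: sums of squared minors.} Put $a_j=\sigma_j^2$ and
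\[
\mathcal D(z)=\prod_j(1+a_jz)=\sum_{k\ge0}e_kz^k,\qquad b_k=\frac{e_k}{e_{k-1}},
\]
with $b_k=0$ if $e_k=0$. By Newton's inequalities, $b_k$ is non-increasing.

Suppose that $\hs_k>0$. Heine's formula \cite[Section 2.2]{Sz} says that
\[
\mathbb P_k^\mu(X):=\frac{\vd(X)^2\prod_{x\in X}\mu\{x\}}{\rho_0(\mu)^2\cdots\rho_{k-1}(\mu)^2}
\]
is a probability distribution on the $k$-element subsets $X$ of $\supp\mu$. The number $e_k$ is the sum of the squared moduli of the $k\times k$ minors of $\FF$. So by \eqref{eq:I},
\begin{equation}\label{eq:ek}
e_k=\hs_1^2\cdots\hs_k^2\;\EE\,|I_k(iX_k,T_k)|^2,
\end{equation}
where $X_k$ and $T_k$ are independent, with distributions $\mathbb P^\mu_k$ and $\mathbb P^\nu_k$.

We use the following theorem of Lyons \cite[Theorem 6.2]{Ly}. \emph{If $E$ is finite and $H_1\subset H_2$ are subspaces of $\ell^2(E)$, then the determinantal measure of the orthogonal projection onto $H_1$ is stochastically dominated by that of the projection onto $H_2$.} By Strassen's theorem, the two random sets can then be coupled so that the first is contained in the second. The distribution $\mathbb P^\mu_k$ is the determinantal measure of the subspace $\{x\mapsto\sqrt{\mu\{x\}}\,Q(x):\deg Q<k\}$, and these subspaces increase with $k$. Hence we may assume that $X_{k-1}\subset X_k$ and, independently, that $T_{k-1}\subset T_k$.

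Apply Corollary~\ref{cor:second}(1) to each realization and take expectations. With $K=1/(2\kappa^2)$, formula \eqref{eq:ek} gives
\begin{equation}\label{eq:bk}
e^{-KL^2/k}\,\hs_k^2\le b_k\le e^{KL^2/k}\,\hs_k^2\qquad\text{whenever }L\le2\kappa k .
\end{equation}
This also holds when $\hs_k=0$, since then $e_k=0$.

\emph{Step 2: decay of $b_k$.} Choose $c\le\min(\kappa,\frac1{20})$ with $4Kc^2\le1$. Let $L\le cm$ and $y=L^2/m$. In view of \eqref{eq:bk}, it remains to show that
\begin{equation}\label{eq:goal}
|\log(a_m/b_m)|\le Cy .
\end{equation}
Multiplying $\pi^\mu_{k-1}$ by $x-x_0$, where $x_0$ is the midpoint of the convex hull of $\supp\mu$, shows that $\rho_k(\mu)\le\frac12\diam(\supp\mu)\,\rho_{k-1}(\mu)$. Thus $\hs_{k+1}\le\frac{L}{4k}\hs_k$. For $k\ge\max(1,m-1)$ we have $k\ge m/2$, so \eqref{eq:bk} applies and yields
\begin{equation}\label{eq:decay}
b_{k+1}\le\theta\,b_k,\quad\text{where }\theta:=\frac{L^2}{m^2}\,e^{4Ky};\qquad\quad b_{m+j}\le c^{2j}e^{4Ky}\,b_m\quad(j\ge0).
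\end{equation}

\emph{Step 3: the case $\theta\le1/50$.} Consider the circle $|z|=x/b_m$, where $\frac12\le x\le2$, and put $w_k=e_k|z|^k$. Then $w_m=xw_{m-1}$. By \eqref{eq:decay} and the monotonicity of $b_k$, we have $w_k\le2\theta w_{k-1}$ for $k>m$, and $w_{k-1}\le2\theta w_k$ for $1\le k<m$. Therefore
\[
\sum_{k\ne m-1,\,m}w_k\le\frac{2\theta}{1-2\theta}(w_{m-1}+w_m)<7\theta\,w_{m-1}.
\]
So for $x=1-7\theta$ the term $w_{m-1}$ exceeds the sum of all the others, and for $x=1+7\theta$ the term $w_m$ does. By Rouch\'e's theorem, $\mathcal D$ has exactly $m-1$ zeros inside the first circle and exactly $m$ inside the second. Its zeros are the numbers $-1/a_j$, so $|b_m/a_m-1|\le7\theta$. This proves \eqref{eq:goal}, since $\theta\le e^{4K}y$ if $y\le1$, and $\theta\le y$ otherwise.

\emph{Step 4: the case $\theta>1/50$.} Now $e^{4Ky}>m/(50y)\ge1/(50c^2)\ge e$. Thus $y\ge1/(4K)$ and $m<50ye^{4Ky}$, which gives $\log(2m)\le Cy$. So it is enough to prove that $b_m/(2m)\le a_m\le mb_m$. For every $k$ with $e_k>0$,
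\begin{equation}\label{eq:elem}
a_k\le k\,b_k,\qquad b_k\le\sum_{j\ge k}a_j .
\end{equation}
The first inequality holds because every set of $k-1$ indices omits an index $j\le k$, which can be added to it, and each set of $k$ indices arises in at most $k$ ways. The second holds because every set of $k$ indices contains an index $j\ge k$, which can be removed. The first inequality is also true when $e_k=0$.

Finally $e^{4Ky}\le e^{4Kc^2m}\le e^m$, so \eqref{eq:elem} and \eqref{eq:decay} give
\[
b_m\le ma_m+\sum_{j\ge m}(m+j)\,b_{m+j}\le ma_m+b_m\sum_{j\ge m}2j\,(ec^2)^j\le ma_m+\tfrac12b_m .
\]
This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:vand}}

For $L\le cm$, part (1) is Theorem~\ref{thm:main}. Let $L>cm$. We have to show that the error factor is $e^{O(L)}$, and we may lose factors $C^m$. For $M>n$, the product in \eqref{eq:gram} is at least $\prod_{j=1}^n(1-\frac{j}{n+1})\ge e^{-n}$. Hence
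\begin{equation}\label{eq:gamma-rough}
C^{-m}M^{n+1/2}\le\gamma_n(M)\le M^{n+1/2}.
\end{equation}

For the upper bound, shift the rows to $[-N/2,N/2]$, which does not change the singular values. Interpolate $e^{itx}$ in the variable $x$ at the zeros of $\pi_n^\xv$. The interpolant is a kernel of rank at most $n$, and the remainder has modulus at most $|\pi_n^\xv(x)|\,|t|^n/n!$. Therefore
\[
\sigma_m\le\sqrt{N+1}\,\Bigl(\frac N2\Bigr)^n\frac{\rho_n(\xv)}{n!}\le C^m\,\frac{\gamma_n(N+1)\rho_n(\xv)}{n!}.
\]

For the lower bound, put $N'=\lfloor cm/d\rfloor$. Then $m\le N'\le N$, because $d\le c$ and $L>cm$. Deleting rows does not increase singular values, and Theorem~\ref{thm:main} applies to $\VV_{N'}(\xv)$. With \eqref{eq:gamma-rough} we get
\[
\sigma_m(\VV_N(\xv))\ge C^{-m}\,\frac{\gamma_n(N'+1)\rho_n(\xv)}{n!}\ge C^{-m}\Bigl(\frac{cm}{2L}\Bigr)^m\frac{\gamma_n(N+1)\rho_n(\xv)}{n!}.
\]
Since $(2L/(cm))^m\le e^{2L/c}$, part (1) follows.

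For part (2), apply part (1) to the nodes $\frac2N\xv$, so that $L=2d$, and let $N\to\infty$. The matrix $\frac1{N+1}\VV_N^*\VV_N$ converges to a matrix unitarily equivalent to $\GG(\xv)$. Moreover $\rho_n(\frac2N\xv)=(2/N)^n\rho_n(\xv)$, and by \eqref{eq:gram}
\[
\frac{\gamma_n(N+1)^2\,(2/N)^{2n}}{(N+1)\,n!^2}\longrightarrow\frac{4^n\,n!^2}{(2n+1)\,(2n)!^2}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:worst}}

Let $n=m-1$. We use the classical device of contracting the gaps. There is a $1$-Lipschitz map $\psi:\RR\to\RR$ that sends $\xv$ onto $\{0,\Delta,\dots,(\ell-1)\Delta\}$. The zeros $y_j$ of $\pi_n^\xv$ are real, and $\prod_j|\psi(x)-\psi(y_j)|\le|\pi_n^\xv(x)|$. Hence $\rho_n(\xv)\ge\Delta^n\gamma_n(\ell)$, with equality for equispaced nodes. In the same way $\rho_n(\mathcal K)\ge\gamma_n(M)$, with equality for consecutive rows. Part (1) and its converse now follow from Theorem~\ref{thm:main}.

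In part (2) we have $\diam\xv\le2\pi/N\le c$, so Theorem~\ref{thm:vand} applies with a bounded error factor. Since $\sqrt{2n+1}\binom{2n}{n}\asymp4^n$ and $N\ge m^{3/2}$, formula \eqref{eq:gram} gives
\[
\gamma_n(N+1)\asymp\sqrt N\Bigl(\frac N4\Bigr)^n,\qquad
\frac{\gamma_n(\ell)^2}{n!^2}=\binom{\ell+n}{2n+1}\binom{2n}{n}^{-1}\asymp\frac{\sqrt m}{4^n}\binom{\ell+m-1}{2m-1}.
\]
Substitution proves part (2) and its converse. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $X,T\in\RR^m$ with distinct entries and with $I_{m-1}(iX',T')\neq0$. Give the points $x_m$ and $t_m$ mass $\eps$, and all other points mass $1$. For a measure with $m$ atoms, the Lagrange formula for the leading coefficient and the Cauchy--Schwarz inequality give
\[
\rho_{m-1}(\mu)^{-2}=\sum_j\mu\{x_j\}^{-1}\prod_{k\ne j}(x_j-x_k)^{-2}.
\]
So $\rho_{m-1}(\mu)\sim\sqrt\eps\,|\vd(X)/\vd(X')|$ as $\eps\to0$, and likewise for $\nu$. Either $\sigma_m=0$, or $1/\sigma_m$ is at least the modulus of the $(m,m)$ entry of the inverse matrix. In both cases, Cramer's rule and \eqref{eq:I} yield
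\[
\limsup_{\eps\to0}\frac{\sigma_m}{\hs_m}\le\Bigl|\frac{I_m(iX,T)}{I_{m-1}(iX',T')}\Bigr| .
\]
Keeping the diameters equal to $1$ and $L$, let $T$ tend to $(0,\dots,0,1)$, and let half of the $x_j$ tend to each of the points $\pm L/2$. The denominator tends to $1$. By \eqref{eq:P} and the Hermite--Genocchi formula, the numerator tends to the mean of $e^{iLs/2}$ with respect to the probability density proportional to $(1-s^2)^{m/2-1}$ on $[-1,1]$. With $\alpha=(m-1)/2$, this mean is
\[
\Gamma(\alpha+1)\Bigl(\frac4L\Bigr)^{\alpha}J_\alpha\Bigl(\frac L2\Bigr)=\prod_{k\ge1}\Bigl(1-\frac{L^2}{4j_{\alpha,k}^2}\Bigr),
\]
where $j_{\alpha,k}$ are the positive zeros of $J_\alpha$. Both assertions follow, since $\sum_kj_{\alpha,k}^{-2}=1/(4\alpha+4)$; see \cite[Chapters III and XV]{Wa}. \qed

\section{Singular vectors}

This section proves Theorem~\ref{thm:vectors}. We show that the factor $I_k$ is nearly constant on typical configurations, so that the $k$-th exterior power of $\FF$ is nearly of rank one. Here the measures need not be discrete, and $\mathbb P_k^\mu$ denotes the probability measure on $\RR^k$ proportional to $\vd(X)^2\,d\mu^{\otimes k}(X)$.

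Let $\mu$ be supported in $[-1,1]$, with at least $k\ge1$ points in its support, and let $X_*$ be the tuple of zeros of $\pi_k^\mu$. For $X\in[-1,1]^k$ and $|\zeta|>1$ put
\[
h_X(\zeta)=\sum_{j=1}^k\log\Bigl(1-\frac{x_j}{\zeta}\Bigr),\qquad Y(X)=\max_{|\zeta|=4}|h_X(\zeta)-h_{X_*}(\zeta)| .
\]

\begin{lemma}\label{lem:conc}
If $X$ has distribution $\mathbb P_k^\mu$, then $\EE\,e^{Y(X)/2}\le3$.
\end{lemma}

\begin{proof}
Let $\varphi_0,\dots,\varphi_{k-1}$ be the orthonormal polynomials of $\mu$, and let $J$ be the matrix of multiplication by $x$ compressed to their span. Then $\|J\|\le1$ and $\det(\zeta-J)=\pi_k^\mu(\zeta)$. By Andr\'eief's identity, $\EE\prod_j|\zeta-x_j|^2$ is the Gram determinant of the functions $(\zeta-x)\varphi_j$. Their Gram matrix is $(\zeta-J)^*(\zeta-J)$ plus a positive semidefinite matrix of rank at most one and of norm $(\rho_k/\rho_{k-1})^2\le1$. For $|\zeta|=2$ we have $\|(\zeta-J)^{-1}\|\le1$, so the determinant is at most $2|\pi_k^\mu(\zeta)|^2$. With $w=h_X-h_{X_*}$, this says that
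\[
\EE\,e^{2\re w(\zeta)}\le2\qquad(|\zeta|=2).
\]
Let $B$ be the mean of $\max(\re w,0)$ over this circle. By Jensen's inequality, $\EE\,e^{2B}\le3$. Since $w(\infty)=0$, the mean of $|\re w|$ is $2B$, and the coefficients of $w=\sum_{j\ge1}w_j\zeta^{-j}$ satisfy $|w_j|\le4B\cdot2^j$. Hence $Y(X)\le4B$.
\end{proof}

\begin{lemma}\label{lem:influence}
Let $\Phi$ be holomorphic and symmetric on $\{Z\in\CC^k:\|Z\|<60\}$, with $|\Phi|\le M$. Then
\[
|\Phi(X)-\Phi(X_*)|\le\frac{2M}{k}\,Y(X)\qquad\text{for all }X\in[-1,1]^k .
\]
\end{lemma}

\begin{proof}
On $|\zeta|\ge4$ we have $|h_X|,|h_{X_*}|\le k/3$, so $Y:=Y(X)<k$. We may assume that $Y>0$. For complex $|s|\le k/Y$, put $h_s=h_{X_*}+s(h_X-h_{X_*})$. Then $|h_s|\le4k/3$ on $|\zeta|\ge4$. Let $q_s$ be the polynomial part of $\zeta^ke^{h_s(\zeta)}$ at infinity. It is monic of degree $k$, its coefficients are holomorphic in $s$, and the zeros of $q_0$ and $q_1$ are $X_*$ and $X$.

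Cauchy's estimates on $|\zeta|=4$ show that, for $|\zeta|=60$,
\[
|\zeta^ke^{h_s}-q_s|\le4^ke^{4k/3}<60^ke^{-4k/3}\le|\zeta^ke^{h_s}| .
\]
So $q_s$ has winding number $k$ on this circle, and all its zeros lie inside. A symmetric holomorphic function of the zeros is a holomorphic function of the coefficients. Thus the value of $\Phi$ at the zeros of $q_s$ is holomorphic in $|s|\le k/Y$ and bounded by $M$, and the Schwarz lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
We may assume that $L>0$. Put $\eta=(L+L^2)/m\le c$. By Theorem~\ref{thm:main}, $\sigma_m>0$. Let $\Pi_k$ be the orthogonal projection of $L^2(\nu)$ onto the span of $u_1,\dots,u_k$, and let $\Pi_{k,\beta}$ be the projection onto $\{e^{i\beta t}Q(t):\deg Q<k\}$. We claim that
\begin{equation}\label{eq:proj}
\|\Pi_k-\Pi_{k,\beta_k(\mu)}\|\le C\eta\qquad\text{for }k\in\{m-1,m\},\ k\ge1 .
\end{equation}

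Translating $\mu$ multiplies all the $u_j$ by one exponential, and translating $\nu$ translates them. So we may assume that $\beta_k(\mu)=\beta_k(\nu)=0$. After rescaling, both supports lie in $[-1,1]$ and the kernel is $e^{iLtx}$. Write
\[
\log I_k(iLX,T)=\frac{iL}{k}\Bigl(\sum_jx_j\Bigr)\Bigl(\sum_jt_j\Bigr)+\Phi(X,T).
\]
If $c$ is small, Corollary~\ref{cor:second}(2) shows that $\Phi$ is holomorphic, symmetric in each group of variables, and bounded by $CL^2$ on $\|X\|,\|T\|<60$. Define $T_*$ and $Y(T)$ using $\nu$. Two applications of Lemma~\ref{lem:influence} give, for real configurations,
\[
|\Phi(X,T)-\Phi(X_*,T_*)|\le\frac{CL^2}{k}\bigl(Y(X)+Y(T)\bigr).
\]
The coefficient of $\zeta^{-1}$ in $h_X-h_{X_*}$ is $-\sum_jx_j$, so $|\sum_jx_j|\le4Y(X)$, and likewise for $T$. Put $W=I_k(iLX,T)\,e^{-\Phi(X_*,T_*)}$. For real $a$ and complex $b$ we have $|e^{ia+b}-1|\le|a|+|b|e^{|b|}$. Since $L^2/k\le2c$ is small, Lemma~\ref{lem:conc} yields
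\begin{equation}\label{eq:W}
\EE\,|W-1|^2\le C\eta^2
\end{equation}
for independent $X$ and $T$ with distributions $\mathbb P_k^\mu$ and $\mathbb P_k^\nu$.

Identify the $k$-th exterior powers of $L^2(\mu)$ and $L^2(\nu)$ with spaces of antisymmetric functions. Let $\psi_\mu$ and $\psi_\nu$ be the function $\vd$, normalized in $L^2(\mu^{\otimes k})$ and in $L^2(\nu^{\otimes k})$. By \eqref{eq:I}, the kernel of $\wedge^k\FF$ is a nonzero multiple of $\psi_\nu(T)\,W(X,T)\,\psi_\mu(X)$. By \eqref{eq:W}, the operator with the latter kernel differs from the rank one operator $\langle\,\cdot\,,\psi_\mu\rangle\psi_\nu$ by at most $C\eta$ in the Hilbert--Schmidt norm. Its largest singular value is therefore at least $1-C\eta$, and a corresponding left singular vector is $u_1\wedge\dots\wedge u_k$. Consequently this unit vector lies within $C\eta$ of the line spanned by $\psi_\nu$.

The modulus of the inner product of $u_1\wedge\dots\wedge u_k$ and $\psi_\nu$ is the product of the cosines of the principal angles between the ranges of $\Pi_k$ and $\Pi_{k,0}$. Hence the sine of the largest angle is at most $C\eta$, which is \eqref{eq:proj}.

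We return to the original coordinates and write $\beta_k=\beta_k(\mu)$. For $m\ge2$, the number $m\beta_m-(m-1)\beta_{m-1}$ is a diagonal entry of the Jacobi matrix of $\mu$, so it lies in the convex hull of $\supp\mu$, as does $\beta_{m-1}$. Thus $|\beta_m-\beta_{m-1}|\le\diam(\supp\mu)/m$, and so $\|\Pi_{m-1,\beta_m}-\Pi_{m-1,\beta_{m-1}}\|\le CL/m$. Together with \eqref{eq:proj} this gives, for all $m\ge1$,
\[
\bigl\|(\Pi_m-\Pi_{m-1})-(\Pi_{m,\beta_m}-\Pi_{m-1,\beta_m})\bigr\|\le C\eta .
\]
The two brackets are the rank one projections onto $u_m$ and onto $e^{i\beta_mt}\pi^\nu_{m-1}$. This proves the estimate for $u_m$. The estimate for $v_m$ follows by exchanging $\mu$ and $\nu$ and taking complex conjugates.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} A.~H. Barnett, \emph{How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?}, SIAM Rev. 64 (2022); arXiv:2004.09643.

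\bibitem{BU} S. Barthelm\'e and K. Usevich, \emph{Spectral properties of kernel matrices in the flat limit}, SIAM J. Matrix Anal. Appl. 42 (2021).

\bibitem{BDGY1} D. Batenkov, L. Demanet, G. Goldman and Y. Yomdin, \emph{Conditioning of partial nonuniform Fourier matrices with clustered nodes}, SIAM J. Matrix Anal. Appl. 41 (2020); arXiv:1809.00658.

\bibitem{BDGY2} D. Batenkov, B. Diederichs, G. Goldman and Y. Yomdin, \emph{The spectral properties of Vandermonde matrices with clustered nodes}, Linear Algebra Appl. 609 (2021); arXiv:1909.01927.

\bibitem{BG} D. Batenkov and G. Goldman, \emph{Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime}, Appl. Comput. Harmon. Anal. 55 (2021); arXiv:2107.09326.

\bibitem{CLZ} L. Chen, R. Lin and H. Zhang, \emph{Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling}, arXiv:2608.21960 (2026).

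\bibitem{DN} L. Demanet and N. Nguyen, \emph{The recoverability limit for superresolution via sparsity}, arXiv:1502.01385 (2015).

\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory Comput. 2 (2006).

\bibitem{FP} N. Filonov and A. Pushnitski, \emph{Spectral asymptotics of Pauli operators and orthogonal polynomials in complex domains}, Comm. Math. Phys. 264 (2006); arXiv:math/0504044.

\bibitem{GGN} I.~P. Goulden, M. Guay-Paquet and J. Novak, \emph{Monotone Hurwitz numbers and the HCIZ integral}, Ann. Math. Blaise Pascal 21 (2014); arXiv:1107.1015.

\bibitem{KN} S. Kunis and D. Nagel, \emph{On the smallest singular value of multivariate Vandermonde matrices with clustered nodes}, Linear Algebra Appl. 604 (2020).

\bibitem{Lee} H.~B. Lee, \emph{Eigenvalues and eigenvectors of covariance matrices for signals closely spaced in frequency}, IEEE Trans. Signal Process. 40 (1992).

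\bibitem{Li} W. Li, \emph{Multiscale estimates for the condition number of non-harmonic Fourier matrices}, arXiv:2308.00617 (2023).

\bibitem{LL} W. Li and W. Liao, \emph{Stable super-resolution limit and smallest singular value of restricted Fourier matrices}, Appl. Comput. Harmon. Anal. 51 (2021); arXiv:1709.03146.

\bibitem{Ly} R. Lyons, \emph{Determinantal probability measures}, Publ. Math. Inst. Hautes \'Etudes Sci. 98 (2003).

\bibitem{No} J. Novak, \emph{Topological expansion of oscillatory BGW and HCIZ integrals at strong coupling}, arXiv:2203.10746 (2022).

\bibitem{Pa} O.~G. Parfenov, \emph{The widths of some classes of entire functions}, Sb. Math. 190 (1999).

\bibitem{SU} R. Shah and J. Urschel, \emph{On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices}, arXiv:2604.15135 (2026).

\bibitem{Sl65} D. Slepian, \emph{Some asymptotic expansions for prolate spheroidal wave functions}, J. Math. and Phys. 44 (1965).

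\bibitem{Sl78} D. Slepian, \emph{Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case}, Bell System Tech. J. 57 (1978).

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{Ti} R. Tijdeman, \emph{On the number of zeros of general exponential polynomials}, Indag. Math. 33 (1971).

\bibitem{Wa} G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge Univ. Press, 1944.

\bibitem{Wi} H. Widom, \emph{Asymptotic behavior of the eigenvalues of certain integral equations II}, Arch. Rational Mech. Anal. 17 (1964).

\end{thebibliography}

\end{document}
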